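# Augmenting Ordered Decision Diagrams with Polynomial Equations: A Canonical Form for d-DNNF with Few Unordered Disjunctions

Claude

*Autonomous unpublished manuscript*

## Abstract

We introduce *equational decision diagrams* (EDD), a canonical language relative to a fixed variable order. A bounded-error randomized algorithm computes the EDD of any d-DNNF in time polynomial in the input and the output. Model counting, clausal entailment, equivalence and negation then take deterministic polynomial time.

Suppose that each path of a d-DNNF has at most $k$ disjunctions that are not decisions on the least variable. The case $k=0$ is OBDD with conjunctive decomposition (OBDD[∧]). For every fixed $k$, we show that the EDD has quasi-polynomial size, and polynomial size if these disjunctions have bounded fan-in. The size is also quasi-polynomial for ordered diagrams that mix decomposable conjunctions with sentential decisions over context-dependent vtrees. The spanning trees of every graph have a polynomial-size EDD, although complete graphs need superpolynomial DNNFs. When a vtree is supplied, a variant of EDD is strictly more succinct than OBDD[∧], SDD and algebraic tree decision diagrams.

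The exponents are large, conjunction is intractable unless NP ⊆ BPP, and conditioning is only shown to be output-polynomial.

## 1 Introduction

A canonical language gives each Boolean function exactly one representation. A recurring question in knowledge compilation is how close such a language can come to the succinctness of d-DNNF while remaining efficiently computable and tractable (Darwiche and Marquis 2002).

Two lines of work go beyond OBDD (Bryant 1986). One replaces the variable order by a vtree. It leads to SDD (Darwiche 2011), tree decision diagrams (Capelli et al. 2026) and their algebraic version ATDD (de Colnet and Szeider 2026). These languages use the same variable partitions in every context. The other line keeps the order and lets every subfunction split into its own conjuncts. It leads to the canonical language ROBDD[∧] of Lai, Liu and Yin (2014), who proposed looking for a canonical language more succinct than both theirs and SDD.

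The canonicity of ROBDD[∧] rests on the uniqueness of the finest ∧-decomposition. This argument does not extend to general disjunctions or to decompositions of higher rank, which need not be unique. We show that uniqueness of decomposition can be dispensed with. An OBDD stops expanding a subfunction when it equals another one at the same level. An EDD stops when the low-order derivatives of the subfunction satisfy polynomial equations together with those of other subfunctions at that level. The equations are found by linear algebra, and queries are answered by solving them as differential equations. The compiler never recovers a decomposition.

Our main theorem bounds the size of the EDD whenever all subfunctions along the order are simple circuits over one small, unknown library of polynomials. For ROBDD[∧], the library is the set of vertices and every circuit is a product. The theorem has the following consequences for a representation of size $s$, where $s$ is at least the number of variables.

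| Representation (defined in Section 2) | Size of the EDD |
|---|---|
| OBDD[∧] | $s^{O(1)}$ |
| Ordered diagram with $r$-valued decomposition vertices | $s^{O(r^8)}$ |
| d-DNNF with at most $k$ unordered disjunctions per path, each of fan-in at most $b$ | $s^{O(b^{4k})}$ |
| The same with arbitrary fan-in, $k\ge1$ | $2^{(k\log s)^{O(k)}}$ |
| SDD[∧], with a separate vtree at each decision | $2^{(\log s)^{O(1)}}$ |

One language achieves all these bounds. Its compiler needs only the variable order and the ability to compute weighted model counts.

## 2 Basic Concepts

Fix variables $x_1\prec\dots\prec x_n$ with $n\ge2$. We identify variables with their indices and write $x^S=\prod_{i\in S}x_i$. The derivative with respect to all variables of $S$ is $\partial_S$. Logarithms are binary.

Every Boolean function $f$ agrees on $\{0,1\}^n$ with a unique multilinear polynomial $F$. A d-DNNF for $f$ computes $F$ if we read ∨ as addition, ∧ as multiplication and $\neg x$ as $1-x$. A *prefix* is an assignment $a$ to $x_1,\dots,x_t$, where $0\le t\le n$ is its *level*. Substituting $a$ into $F$ gives $F_a$, which we still regard as a polynomial in all $n$ variables.

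**Definition 1 (circuit over a library).** A *library* is a set of multilinear polynomials over $\mathbb Q$. A *circuit* over it has constants, variables and library members as leaves. A sum gate takes a rational linear combination of any number of gates. A product gate multiplies two gates $g,g'$ with $Vars(g)\cap Vars(g')=\emptyset$. Here $Vars(g)$ is the set of variables on which some leaf below $g$ depends. The *size* is the number of gates, including leaves.

**Definition 2 (width).** A gate *joins* two variables if it is a library leaf depending on both, or a product gate with one of them in each factor. The *width* of a circuit is the largest number of gates joining the same pair.

A *block tree* is a binary tree whose leaves are the blocks of a partition of the variables. We identify each node with the union of the blocks below it.

**Definition 3 (structural depth).** Let $H$ be a set of gates. Walk down from a gate $g$, stopping at members of $H$, and suppose that the walks end exactly at the members of $H$. Call the other visited gates *inner*. Then $g$ is a *structured combination* of $H$ if some block tree has these properties:

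1. The variables of each member of $H$ lie in one block.
2. For each inner product gate with variables in both factors, some node has one child containing the variables of the first factor and the other containing those of the second.

Leaves have *depth* 0. A structured combination of gates of depth at most $j$ has depth at most $j+1$. The depth of a circuit is that of its output.

A sum gate is a structured combination of its children, with a single block. A tree of product gates is a structured combination of its factors.

**Definition 4 (narrow and shallow functions).** Let $s\ge\max(n,4)$ and $w,k\ge1$.

- $f$ is *$(s,w)$-narrow* if there is a library of at most $s$ polynomials over which every $F_a$ has a circuit of width at most $w$.
- $f$ is *$(s,k)$-shallow* if there is a library of at most $s$ polynomials over which every $F_a$ has a circuit of size at most $s$ and depth at most $k$.

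The library is shared, but the circuits and their block trees may differ from prefix to prefix. Both properties are preserved by conditioning. They are preserved by negation if $s$ is replaced by $s+2$.

We apply these notions to three kinds of representation.

- A disjunction in a d-DNNF is *ordered* if it has the form $(\neg x\wedge g_0)\vee(x\wedge g_1)$, where $x$ precedes every variable of $g_0$ and $g_1$. An OBDD[∧] is a d-DNNF all of whose disjunctions are ordered. We take conjunctions to be binary.
- In an *$r$-valued ordered diagram*, each vertex computes a value in $\{1,\dots,r\}$. It is a constant, a decision on a variable preceding all variables below it, or an arbitrary table applied to two children with disjoint variables. The function $f$ tests the value of the root. Already $r=2$ allows decomposition by ∧, ∨ and ⊕.
- An *SDD[∧]* is a constant, a decomposable conjunction of SDD[∧]s, or a decision $\bigvee_i(p_i\wedge g_i)$. The $g_i$ are SDD[∧]s. The primes $p_i$ are pairwise inconsistent structured d-DNNFs over a common vtree, chosen separately for each decision. All variables of the primes precede all variables of the $g_i$. This class contains OBDD[∧] and the SDDs over every vtree.

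**Proposition 1.** Let $f$ have a representation of size at most $s$, where $s\ge\max(n,4)$.

(a) If it is a d-DNNF with at most $k$ unordered disjunctions on each path, then $f$ is $(O(s),2k+1)$-shallow. If these disjunctions have fan-in at most $b$, then $f$ is also $(O(s),b^k)$-narrow.

(b) If it is an $r$-valued ordered diagram, then $f$ is $(rs,r^2)$-narrow.

(c) If it is an SDD[∧], then $f$ is $(O(s),1)$-shallow.

*Proof.* (a) The library consists of the polynomials of the gates. Given a prefix, replace each ordered disjunction on an assigned variable by the selected $g_0$ or $g_1$. An ordered disjunction on an unassigned variable has no assigned variable below it, so we make it a library leaf. Literals become constants or library leaves.

Only products and unordered disjunctions remain, which gives depth at most $2k+1$. For the width, fix two variables and walk down through gates containing both. The walk branches only at sums, and every joining gate ends such a walk. There are at most $b^k$ of them.

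(b) The library consists of the indicators of the $r$ values of each vertex. Resolve decisions as in (a). The remaining vertices that contain variables form a tree. A pair of variables is joined at no more than one of them, either by $r^2$ products or by $r$ library leaves.

(c) Use the polynomials of the gates as the library. If all prime variables of a decision are assigned, replace it by the selected $g_i$ or by 0. Otherwise no variable of any $g_i$ is assigned, and we make the $g_i$ library leaves.

The block tree follows the conjunctions down to the unresolved decisions. At each of these it has two children. One is the vtree of the primes, restricted to their unassigned variables. The other is a single block holding the variables of the $g_i$. ∎

## 3 EDD and Its Canonicity

Fix an integer $\ell\ge1$. A *probe* is a set $M$ of $\ell$ variables. Let $K$ be the field of rational functions in the variables outside $M$. Write
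$$F_a=\sum_{S\subseteq M}T_S(a)\,x^S,\qquad T(a)=(T_S(a))_{S\subseteq M}\in K^{2^\ell}.$$

Familiar reduction rules give equations between these coefficients. If $F_c=F_a$, then $T_S(c)-T_S(a)=0$. If $M=\{i,j\}$ and a ∧-decomposition separates $x_i$ from $x_j$, then $T_\emptyset T_{\{i,j\}}-T_{\{i\}}T_{\{j\}}=0$. A scheme specifies where to search for further equations.

**Definition 5 (scheme).** A *scheme* consists of $\ell$, a *capacity* $m$, and a list of matrices in the symbols $T_S$. There are two kinds.

- $\mathrm{Mon}(\ell,d)$, for $d\ge1$, has one matrix. It is a single row listing all monomials of degree at most $d$ in the $2^\ell$ symbols. The capacity is $m=\binom{2^\ell+d}{d}$.
- $\mathrm{Cut}(\ell,h)$, for $1\le h\le\ell$ with $\ell-h$ even, has one matrix for each partition $M=A\cup B$ with $|B|-|A|=h$. This matrix is $(T_{U\cup V})_{U\subseteq A,\,V\subseteq B}$. The capacity is $m=2^h$.

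The *cost* of the scheme is $(2n)^\ell m$.

Each matrix has $m$ times as many columns as rows. Given a list of prefixes, evaluate a matrix at their vectors $T(a)$ and place the results one below another. We call this a *stack*. The list is *free at $M$* if the stack of every matrix of the scheme has linearly independent rows over $K$.

The following procedure builds a binary tree of prefixes.

> **Algorithm 1: Grow**
>
> 1. Make the empty prefix an internal vertex.
> 2. For $t=1,\dots,n-1$, start with an empty list $P_M$ for every probe $M$. Process the level-$t$ children $c$ of internal vertices in lexicographic order:
>    - For every $M$ such that $P_M$ followed by $c$ is free at $M$, append $c$ to $P_M$. If $P_M$ reaches length $m$, **fail**.
>    - If $c$ was appended to some list, make it internal. Otherwise make it an *equation leaf*.
> 3. Make the children at level $n$ *constant leaves*.

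The scheme *succeeds* if Grow does not fail. Each level has at most $n^\ell m$ internal vertices. A scheme with $\ell>n$ has no probes and always succeeds. Below, "first" refers to fixed lexicographic orders.

**Proposition 2.** Suppose that the scheme succeeds. For each equation leaf $c$ and probe $M$ there is a determinant $Q_{c,M}$ of order at most $2^\ell m$ with the following properties. Its entries are integer multiples of monomials in the symbols $T_S(a)$, where $a$ is $c$ or an internal vertex at the level of $c$. After the actual coefficients are substituted, $Q_{c,M}$ is identically zero, while
$$\gamma_{c,M}(x)=\sum_{S\subseteq M}\frac{\partial Q_{c,M}}{\partial T_S(c)}\,(-1)^{|M\setminus S|}x^{M\setminus S}$$
is a nonzero polynomial.

*Proof.* When $c$ is processed, $P_M$ is free and has length less than $m$, but $P_M$ followed by $c$ is not free. Take the first dependent stack and its first row that depends on the preceding rows. This row belongs to $c$. Suppose that $\rho$ rows precede it, and choose the first $\rho$ columns on which they have a nonzero minor. The stack has at least as many columns as rows, so we can add the first unused column. The resulting determinant $Q$ of order $\rho+1$ vanishes on the actual coefficients.

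We next ensure that the gradient with respect to $T(c)$ is nonzero. For a Cut scheme, the symbol in the added row and column occurs only once in $Q$. Its cofactor is the nonzero minor, so $Q_{c,M}=Q$ works.

For a Mon scheme, only the last row involves $c$. Substitute the actual coefficients in the other rows. This gives a nonzero polynomial in the symbols $T(c)$, since the added monomial has a nonzero coefficient. Take its first derivative $\partial^\beta$ of least total order that does not vanish at the actual $T(c)$. Then $\beta\ne0$. Decrease the first positive entry of $\beta$ by one to obtain $\alpha$, and let $Q_{c,M}$ be $Q$ with $\partial^\alpha$ applied to its last row. It vanishes, and its gradient does not.

Finally, the entries of the gradient involve only variables outside $M$, and the monomials $x^{M\setminus S}$ are distinct. Hence $\gamma_{c,M}\neq0$. ∎

**Definition 6 (EDD).** Given $f$, replace it by $\neg f$ if $f(0,\dots,0)=1$, and record this in a *complement bit*. Take the first successful scheme of least cost. Let $y$ be the lexicographically first point of $\mathbb N^n$ at which all $\gamma_{c,M}$ are nonzero. The *equational decision diagram* of $f$ consists of:

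- the complement bit, the scheme, its cost in unary, and the tree built by Grow;
- the point $y$, the matrices defining the $Q_{c,M}$, and the numbers $\gamma_{c,M}(y)$;
- the numbers $\partial_SF_c(y)$ for every leaf $c$ and every $S$ with $|S|\le\ell$.

The coordinates of $y$ are at most the degree of $\prod\gamma_{c,M}$, which is polynomial in the cost. Thus the bit size of the EDD lies between the cost and a fixed polynomial in the cost.

The leaves store only finitely many derivatives at one point. The next proposition shows that this is enough.

**Proposition 3.** Given the EDD of $f$ and any $z\in\mathbb Q^n$, one can compute $F(z)$ in deterministic polynomial time.

*Proof.* We may ignore the complement bit. Put $\pi(\tau)=y+\tau(z-y)$ and
$$J_{a,S}(\tau)=(\partial_SF_a)(\pi(\tau))\qquad(|S|\le\ell).$$
These polynomials have degree at most $n$. In round $j=0,\dots,n$ we compute their coefficients of $\tau^j$. A round processes the levels from $n$ to 0, and within each level it treats internal vertices before leaves.

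An internal vertex $a$ branching on $x_i$ satisfies $F_a=(1-x_i)F_{a0}+x_iF_{a1}$. Hence
$$J_{a,S}=\begin{cases}(1-\pi_i)J_{a0,S}+\pi_iJ_{a1,S}&i\notin S,\\ J_{a1,S\setminus\{i\}}-J_{a0,S\setminus\{i\}}&i\in S.\end{cases}$$
The values for constant leaves, and for all leaves in round 0, are stored.

Let $c$ be an equation leaf and $j\ge1$. For $|S|<\ell$, the identity
$$\frac{d}{d\tau}J_{c,S}=\sum_{i\notin S}(z_i-y_i)\,J_{c,S\cup\{i\}}$$
gives the new coefficient from the preceding round.

It remains to find the coefficient $u$ of $\tau^j$ in $J_{c,M}$ for each probe $M$. Set the variables outside $M$ to $\pi(\tau)$. By Taylor's formula, $T(a)$ becomes the coefficient vector of
$$\sum_{S\subseteq M}J_{a,S}(\tau)\prod_{i\in S}(x_i-\pi_i(\tau)).$$
So, except for $u$, all arguments of $Q_{c,M}$ are known modulo $\tau^{j+1}$. Evaluate $Q_{c,M}$ with $u$ replaced by 0. Modulo $\tau^{j+1}$, this changes $T(c)$ by $-u\tau^j$ times the coefficient vector of $\prod_{i\in M}(x_i-y_i)$. The true value of $Q_{c,M}$ is zero and $2j\ge j+1$. The computed value is therefore
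$$-u\,\gamma_{c,M}(y)\,\tau^j \pmod{\tau^{j+1}},$$
which determines $u$.

Finally, $F(z)$ is the value of $J_{a,\emptyset}(1)$ at the root $a$. Each step evaluates a determinant of polynomial order over $\mathbb Q[\tau]$ or performs simpler arithmetic. The numbers passed between steps are coefficients of the true $J_{a,S}$, so they have polynomial bit length. ∎

**Proposition 4.** Every Boolean function has exactly one EDD, and distinct functions have distinct EDDs. Given an oracle evaluating $F$ at rational points, a randomized algorithm outputs the EDD with probability at least $1-\varepsilon$, in time polynomial in the size of the EDD and $\log(1/\varepsilon)$.

*Proof.* Some scheme succeeds, and every choice in Definition 6 depends only on $f$. Proposition 3 recovers $f$ from its EDD.

Try the schemes in order of cost. There are polynomially many up to any given cost. A vector $T(a)$ at a rational point is obtained with $2^\ell$ oracle calls. Every decision in Grow and in Proposition 2 is then a rank or identity test on polynomials whose degree is polynomial in the cost. Random substitution performs these tests.

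Find $y$ one coordinate at a time, taking the least value that keeps $\prod\gamma_{c,M}$ nonzero as a polynomial in the remaining variables. Allow error $\varepsilon/(2i^2)$ in the $i$th test. If no test errs, the output is exactly the diagram of Definition 6. ∎

Any d-DNNF supplies such an oracle, and so does an EDD.

## 4 Space-Efficiency Analysis

**Theorem 1.** With absolute constants in the exponents:

(a) Every $(s,w)$-narrow function has an EDD of size $s^{O(w^4)}$.

(b) Every $(s,k)$-shallow function has an EDD of size $2^{(k\log s)^{O(k)}}$.

Together with Proposition 1, this gives the table in the introduction. For each part we exhibit a scheme of the stated cost under which no list of $m$ prefixes is free at any probe. Such a scheme succeeds. We may assume $\ell\le n$, since otherwise success is automatic. The complement bit changes $s$ by at most 2, so we ignore it.

### 4.1 Narrow Functions

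**Lemma 1.** Let $N=2^\ell\ge2D$ and $D,G,\delta\ge1$. Suppose that, for every probe, all vectors $T(a)$ lie in the images of $G$ polynomial maps $K^D\to K^N$ of degree at most $\delta$. Then $\mathrm{Mon}(\ell,d)$ succeeds for $d=2\delta N^2G$.

*Proof.* A polynomial of degree at most $d$ in $N$ variables has $m$ coefficients. Requiring its compositions with all the maps to vanish imposes at most $G(\delta d+1)^D$ homogeneous linear conditions over $K$. We have
$$m=\binom{N+d}{N}>(d/N)^N\ge(d/N)^{2D}=(2\delta Gd)^D\ge G(\delta d+1)^D.$$
So some nonzero polynomial vanishes at every $T(a)$. Its coefficient vector lies in the kernel of every stack. Hence no stack has rank $m$. ∎

*Proof of Theorem 1(a).* Fix a probe $M$ and a circuit of width at most $w$ for $F_a$. Call a gate *essential* if it joins two variables of $M$. There are at most $q=w\binom{\ell}{2}$ essential gates.

Over $K$, a nonessential library leaf is affine in at most one variable of $M$. A nonessential product gate multiplies one child by a scalar. By induction, every gate is a $K$-linear combination of 1, the variables of $M$, and the essential gates at or below it.

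Thus $F_a$ is computed by a program with $q$ steps, after padding. Each step either names a library member or multiplies two linear combinations of 1, the variables of $M$, and earlier steps. The output is one further linear combination.

There are at most $G=(s+1)^q$ choices for the types of the steps. For each choice, treat the coefficients of the linear combinations as parameters. There are at most
$$D=(2q+1)(q+\ell+1)$$
of them. Perform the products modulo $x_i^2$ for $i\in M$. This does not affect the actual circuit, and it makes the output a polynomial map $K^D\to K^{2^\ell}$. If $\delta_j$ bounds the degree in the parameters after $j$ steps, then $\delta_0=0$ and $\delta_j\le2(\delta_{j-1}+1)$. So the map has degree at most $\delta=2^{q+1}$.

Choose the least $\ell\ge2$ with $2^\ell\ge2D$. Since $D=O(w^2\ell^4)$, we have $\ell=O(\log 2w)$ and $N=O(w^2\log^4 2w)$. Lemma 1 gives a successful scheme with $\log d=O(q\log s)$. Its cost is at most
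$$(2n)^\ell(d+1)^N=s^{O(w^3\log^6 2w)}\le s^{O(w^4)}.\qquad∎$$

### 4.2 Shallow Functions

The plan is to split each $F_a$ into two parts. One lies in a small space determined by the library. The other has low rank under a random partition of the probe. Neither part is available to the compiler, but a Cut scheme detects their combination.

For a multilinear polynomial $P$ and a variable set $Z$, view $P$ as a polynomial in the variables outside $Z$. Let $U_Z(P)$ be the span of its coefficients. The dimension of this space is the *cut rank* of $Z$. It is unchanged when $Z$ is replaced by its complement. For disjoint $Z_1,\dots,Z_u$,
$$P\in U_{Z_1}(P)\otimes\dots\otimes U_{Z_u}(P)\otimes(\text{multilinear polynomials in the other variables}).\tag{1}$$
In particular, the cut rank of a disjoint union is at most the product of the cut ranks.

**Lemma 2.** Let $g$ be a structured combination of $H$ in a circuit of size at most $s$, and let $Z$ be a node of its block tree. Then $\dim U_Z(g)\le s+1$. If $Z$ is a block, then $U_Z(g)$ lies in the span of 1 and the members of $H$ whose variables lie in $Z$.

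*Proof.* Let $U$ be spanned by 1 and the visited gates whose variables lie in $Z$. We show by induction that $U_Z(v)\subseteq U$ for every visited gate $v$.

This is clear if $Vars(v)$ lies in $Z$ or avoids $Z$, which covers the members of $H$. It passes through sums, and through products with at most one factor meeting $Z$. If both factors meet $Z$, then $Z$ meets both children of the node given by Definition 3. It therefore contains that node, and $Vars(v)\subseteq Z$.

Inside a single block, every inner product has a constant factor. This gives the second statement. ∎

Now fix a probe $M$ and regard all gates as polynomials over $K$ in the variables of $M$. Lemma 2 remains valid for the sets $Z\cap M$.

Put each variable of $M$ into $A$ or $B$ by an independent fair coin. For a multilinear polynomial $P$ on $Y\subseteq M$, form its coefficient matrix with rows indexed by subsets of $A\cap Y$ and columns by subsets of $B\cap Y$. Let $\nu_Y(P)$ be the rank of this matrix divided by $2^{|A\cap Y|}$. This quantity is subadditive, is multiplicative for products on disjoint variable sets, and satisfies
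$$\nu_Y(P)\le\min\{1,\,2^{|B\cap Y|-|A\cap Y|}\}.\tag{2}$$

For an integer $\kappa\ge1$, set
$$e=\lceil\kappa\log(s+1)\rceil+1,\qquad L=4e^2,\qquad p_j=(3\kappa L)^j.$$
Let $W_p$ be the $K$-span of all products of at most $p$ factors, each a library member or a variable of $M$. Since $\ell\le n\le s$, its dimension is at most $(2s+1)^p$.

**Lemma 3.** Let $g$ be a gate of depth at most $j$ in a circuit of size at most $s$, and put $Y=Vars(g)\cap M$. There are multilinear polynomials $g^\circ,g'$ on $Y$, independent of the random partition, such that
$$g=g^\circ+g',\qquad g^\circ\in W_{p_j},\qquad \mathbb E\,\nu_Y(g')\le s^j(7/8)^\kappa.$$

*Proof.* For a leaf take $g^\circ=g$. Otherwise let $g$ be a structured combination of a set $H$ of gates of depth at most $j-1$.

Repeatedly choose an inclusion-minimal node of the block tree containing at least $L$ unmarked variables of $Y$. These variables form a *piece*, and we mark them. Stop after $\kappa$ pieces, or when no such node exists.

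Every earlier node lies inside the current node or is disjoint from it. So the complement of a piece in $Y$ is a disjoint union of the complement of its node and at most $\kappa-1$ earlier nodes, all restricted to $Y$. By Lemma 2, each piece has cut rank at most $(s+1)^\kappa$.

*Case 1: there are $\kappa$ pieces.* Take $g^\circ=0$. Call a piece *lucky* if it has at least $e$ more variables in $A$ than in $B$.

A sum of at least $L$ independent signs takes each value with probability at most $1/\sqrt L$. At most $e$ of its possible values lie strictly between $-e$ and $e$. By symmetry, each piece is lucky with probability at least $1/4$. These events are independent.

If $\lambda$ pieces are lucky, then (1) writes $g$ as a sum of at most $(s+1)^{\kappa\lambda}$ products, each with a separate factor on every lucky piece. By (2),
$$\nu_Y(g)\le\big((s+1)^\kappa\,2^{-e}\big)^\lambda\le2^{-\lambda}.$$
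Hence $\mathbb E\,\nu_Y(g)\le(7/8)^\kappa$.

*Case 2: there are fewer than $\kappa$ pieces.* By minimality, a piece chosen at an internal node has fewer than $2L$ variables. Let $Z_1,\dots,Z_u$ be the pieces chosen at leaves. Each is the whole intersection of a block with $Y$. We have $u<\kappa$, and fewer than $2\kappa L$ variables of $Y$ lie outside these pieces.

Let $U_i$ be the span of 1 and the members of $H$ in the block of $Z_i$. Choose a basis of $U_i$ consisting of 1 and some of those members. Define a linear map $\phi_i$ on $U_i$ by $\phi_i(1)=1$ and $\phi_i(v)=v^\circ$ for the other basis elements $v$. By Lemma 2 and (1), we may put
$$g^\circ=(\phi_1\otimes\dots\otimes\phi_u\otimes\mathrm{id})\,g.$$
This lies in $W_{p_j}$, because $\kappa p_{j-1}+2\kappa L\le p_j$.

Apply the maps $\phi_i$ one at a time and telescope. This writes $g'=g-g^\circ$ as a sum of terms $v'r_v$, one for each basis element $v\ne1$. Here $r_v$ is multilinear and avoids the piece containing $Vars(v)\cap M$. There are at most $s$ terms, and
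$$\nu_Y(v'r_v)\le\nu_{Vars(v)\cap M}(v').$$
The induction hypothesis completes the proof. ∎

*Proof of Theorem 1(b).* By Stirling's formula there is an absolute constant $c_0>0$ such that, for $\ell=h^2$,
$$\Pr\big[\,|B|-|A|=h\,\big]\ge c_0/h.$$
Choose $\kappa=O(k\log s)$ with $s^{k+1}(7/8)^\kappa<c_0/2$. Put
$$R=(2s+1)^{p_k},\qquad h=\lceil\log R\rceil+1,\qquad \ell=h^2.$$
We show that $\mathrm{Cut}(\ell,h)$ succeeds. Its capacity is $m=2^h\ge2R$.

Take any probe and any prefixes $a_1,\dots,a_m$. Split each $F_{a_i}$ as $F_i^\circ+F_i'$ by Lemma 3. Since $h\le\ell\le n\le s$, the event $|B|-|A|=h$ has probability at least $c_0/s$. Conditioned on it, the expectation of $\sum_i\nu_M(F_i')$ is less than $m/2$. Fix a partition in this event for which the sum is less than $m/2$.

For that partition, the stack of the $F_i'$ has rank less than $(m/2)2^{|A|}$. The $F_i^\circ$ span a space of dimension at most $R$, so their stack has rank at most $R\,2^{|A|}\le(m/2)2^{|A|}$. The stack of the $F_{a_i}$ is the sum of these two. It has $m2^{|A|}$ rows and smaller rank, so the list is not free.

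Finally, $\kappa L=(k\log s)^{O(1)}$. Hence $\ell=(k\log s)^{O(k)}$, and the cost $(2n)^\ell2^h$ satisfies the stated bound. ∎

### 4.3 Separations

We recall the facts about ATDD that we need from de Colnet and Szeider (2026). For a fixed vtree, every Boolean function has a unique ATDD. Its size is polynomially related to $n$ and the largest cut rank at a vtree node. It can be computed in polynomial time from any tree tensor network for the function over that vtree. It polynomially simulates structured d-DNNF over that vtree, and hence SDD.

**Proposition 5.** (a) Some functions have polynomial-size EDDs, but need superpolynomial size in ROBDD[∧] over the same order, and in ATDD and SDD over every vtree.

(b) For every graph and every order of its edges, the indicator of its spanning trees has an EDD of size polynomial in the number of edges. For the complete graph on $v$ vertices, every DNNF for this function has size $2^{\Omega(\sqrt v)}$.

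*Proof.* (a) Let $N\ge2$ be a power of two. The variables, in order, are the bits of a shift $\sigma\in\mathbb Z_N$, then $u_0,\dots,u_{N-1}$, then $v_0,\dots,v_{N-1}$. Put
$$f=\bigvee_i\,(u_i\ne v_{i+\sigma}).$$
The negation of $f$ has an OBDD[∧] of size $O(N^2)$, so Theorem 1(a) applies.

Assigning $\sigma=0$ and the $u_i$ leaves $2^N$ distinct clauses. None has a nontrivial ∧-decomposition, so each is a vertex of the ROBDD[∧].

Every vtree has a node containing between one third and two thirds of the $u_i$. Averaging over $\sigma$, some shift has at least $N/3$ pairs $(u_i,v_{i+\sigma})$ separated by this node. Fix that shift and set the other pairs to zero. The resulting cut matrix is the all-ones matrix minus an identity matrix, of order at least $2^{N/3}$. Its rank is at least $2^{N/3}-1$.

(b) We may assume that the graph is connected and has at least two vertices. Let $E$ be its signed incidence matrix with one row deleted. By the matrix-tree theorem and a Schur complement,
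$$F=\det\begin{pmatrix}\mathrm{diag}(1-x)&\mathrm{diag}(x)E^{\mathsf T}\\-E&0\end{pmatrix}.$$
Each variable occurs in only one row, and does so affinely. The same holds for every $F_a$.

Fix a probe $M$. If $F_a\ne0$, choose $\xi\in K^M$ at which it is nonzero. Moving each variable away from $\xi$ is a rank-one update of the matrix. The matrix determinant lemma gives
$$F_a=\lambda\det\big(I+\mathrm{diag}(x_M-\xi)\,W\big)$$
for some $\lambda\in K$ and $W\in K^{\ell\times\ell}$. The case $F_a=0$ is covered by $\lambda=0$.

This is one polynomial map with $D=\ell^2+\ell+1$ parameters and degree at most $2\ell+1$. For $\ell=7$ we have $2D=114\le2^\ell$. Lemma 1 gives a successful scheme of cost $O(n^7)$.

For the lower bound, remove the constant false from a DNNF. Replace ∨ by min, ∧ by $+$, positive literals by edge weights, and negative literals and true by 0. The result computes the minimum weight of a spanning tree for nonnegative weights. Jukna and Seiwert (2019) show that every such $(\min,+)$ circuit has $2^{\Omega(\sqrt v)}$ gates. ∎

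Theorem 1(b) simulates SDD with a quasi-polynomial loss and needs no vtree. For ordinary SDD over a vtree supplied in advance, a simple addition removes the loss.

**Proposition 6.** Given an order and a vtree, there is a canonical language satisfying Propositions 3 and 4 and Theorem 1 that is strictly more succinct than ROBDD[∧] over that order, and than ATDD and SDD over that vtree.

*Proof.* For each integer $r\ge1$, add a candidate of cost $nr$ to the list of schemes. It succeeds if all cut ranks on the vtree are at most $r$. If it is selected, we store the ATDD in place of the tree and its equations.

To run this candidate from an oracle, substitute $r+1$ random integer vectors for the variables outside each vtree node $Z$. With high probability, the resulting polynomials span $U_Z(F)$ if its dimension is at most $r$, and are independent otherwise. Choose a basis at every node, using $F$ at the root. By (1), each basis element is a linear combination of products of basis elements of the children. Find the coefficients by solving linear systems at random points. This gives a tree tensor network, which we convert to the ATDD. The case $F=0$ is detected directly.

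Adding candidates cannot increase the least successful cost. The simulations follow, and Proposition 5(a) gives strictness. ∎

## 5 Time-Efficiency Analysis

### 5.1 Tractability Evaluation

We use the operation names of Darwiche and Marquis (2002). The first row below is due to Lai, Liu and Yin (2014).

| Language | CO, VA, CE, IM, EQ, CT, ME | ¬C | CD | SE, ∧BC, ∨BC |
|---|---|---|---|---|
| ROBDD[∧] | yes | no | yes | not unless P = NP |
| EDD | yes | yes | randomized, output-polynomial | not unless NP ⊆ BPP |

The number of models extending a partial assignment is obtained by setting its $j$ unassigned variables to $1/2$, evaluating $F$, and multiplying by $2^j$. By Proposition 3, this gives CO, VA, CE, IM and CT. Prefix search gives ME. Equivalence is equality of strings, and negation flips the complement bit. All of these are deterministic.

For conditioning, apply Proposition 4 to the restricted oracle. The result still obeys the bounds of Theorem 1, because conditioning preserves its hypotheses. We do not prove that the result is polynomial in the size of an arbitrary input EDD.

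Sentential entailment is coNP-complete for ROBDD[∧] (Lai, Liu and Yin 2014), and ROBDD[∧] translates into EDD in randomized polynomial time. This gives the entry for SE. The entries for ∧BC and ∨BC follow using negation and CO.

### 5.2 Rapidity Evaluation

Lai, Liu and Yin call an operation *at least as rapid* on a canonical language $L$ as on $L'$ if every algorithm for it on $L'$ can be matched on $L$ with polynomial overhead. The overhead is measured against the original running time and the sizes of the equivalent inputs in $L'$. We allow bounded-error randomization and count $n$ as part of the size.

**Proposition 7.** In this sense, every operation is at least as rapid on EDD as on ROBDD[∧].

*Proof.* By Theorem 1(a) and Proposition 4, it suffices to convert an EDD into the equivalent ROBDD[∧] in time polynomial in both sizes. We can then convert the inputs, run the given algorithm, and compile its output if that is a diagram.

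Build the ROBDD[∧] from the root, representing each vertex by a restriction $P$ of $F$. Identity tests find the variables on which $P$ depends and recognize repeated vertices.

Two such variables lie in different irreducible factors exactly when
$$P\,\partial_i\partial_jP-\partial_iP\,\partial_jP=0$$
(Shpilka and Volkovich 2010). These factors give the finest ∧-decomposition, because a 0/1 matrix of rank one is a rectangle. Each conjunct is again a restriction of $F$, obtained by fixing the other variables according to a model. If there is only one factor, branch on its least variable. Each vertex of the output requires polynomially many tests. ∎

## 6 Related Work

Three lines of work are close to this study.

First, there are the earlier canonical languages. ROBDD[∧] and the diagrams of Bertacco and Damiani (1996) rely on unique disjoint-support decompositions. Tree decision diagrams and ATDD rely on unique subfunction classes or cut spaces along one vtree. They support polynomial-time conjunction, which EDD gives up. Theorem 1 covers nested combinations of the two kinds of structure, and Proposition 5(a) shows that even width one goes beyond both ROBDD[∧] and ATDD. Keeping only independent subfunctions, as Grow does, is familiar from learning multiplicity automata (Beimel et al. 2000).

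Second, recovering a polynomial from an equation between its derivatives is a known technique. Kopparty (2015) uses it for list decoding, and Guo et al. (2022) use it for algebraic derandomization. The lifting step in Proposition 3 and the removal of multiple roots in Proposition 2 follow their ideas. Gopalan et al. (2016) propagate values on small Hamming balls by a local rule, and Carmosino et al. (2016) turn constructive lower bounds into learning algorithms. The additional ingredient here is that no equation is given in advance. The equations relate different subfunctions, are discovered during compilation, and eliminate a library whose members need not satisfy any structural condition.

Last, the size analysis adapts tools from algebraic complexity. Lemma 1 is a dimension count in the style of Heintz and Schnorr (1980). Lemma 3 uses the random partitions of Raz (2009) and Raz and Yehudayoff (2009), with a one-sided form of the relative rank of Limaye, Srinivasan and Tavenas (2021). Choosing a unique nonroot by randomized tests is due to Gat and Goldwasser (2011).

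## 7 Conclusions

For a fixed variable order, efficient canonical compilation does not require a unique decomposition. It is enough that the subfunctions along the order have narrow or shallow circuits over a common small library. One canonical language then covers, with polynomial or quasi-polynomial overhead, OBDD[∧], context-dependent sentential decisions, and d-DNNF with any fixed number of unordered disjunctions per path.

The results are theoretical. The compiler is randomized, its exponents are far too large for direct use, and we have run no experiments. We leave open whether conditioning can be made polynomial in the input diagram, whether the bound for SDD[∧] can be made polynomial, and whether the restriction on unordered disjunctions can be removed.
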